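\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{f(L^{\ast})}
\newcommand{\tC}{\tilde{C}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{Optimal One-Pass Ratios for Restricted Strongly Concave Functions with Applications to Prototype Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well a smooth, strongly concave function can be maximized over $m$-sparse non-negative vectors in one pass over a worst case stream. Gurumoorthy and Dhurandhar obtained the ratio $c/C$ of the concavity and smoothness constants. We show that the optimal ratio is the root $\rho\in[c/C,c/D]$ of
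\[
\rho\,\bigl(C+c+(1-\rho)D\bigr)^2=4cC,
\]
where $D\in(c,C]$ is the smoothness constant on pairs of coordinates. This exceeds $c/C$ whenever $D<C$, by a factor of up to $4$. A deterministic algorithm attains $(1-\epsilon)\rho$ with $O(m/\epsilon)$ stored elements, provided the constants hold at sparsity $O(m/\epsilon)$. For large $m$, no algorithm storing $o(n)$ of the $n$ elements attains $\rho+\epsilon$. With the constants only at sparsity $m$, as in the earlier theorem, we still beat $c/C$ for every $D<C$, although by a very small factor. For prototype selection with a non-negative kernel, such as the Gaussian, the earlier algorithm can be off by a factor of $m$. There we remove the dependence on conditioning and prove that the optimal one-pass ratio is $1/5$.
\end{abstract}

\section{Introduction}
A large dataset is often best understood through a few weighted examples, and a large model through a few features \cite{Kim16,proto}. Both tasks ask for a sparse vector of weights that maximizes a concave score. When the candidates arrive in a stream, most of them must be discarded before we know what they could have been combined with. For submodular scores this costs only a constant factor \cite{sieve}. Scores with learned weights are usually just weakly submodular \cite{weaksub}, and that property alone gives no constant factor in a worst case order \cite{weakstream}.

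Gurumoorthy and Dhurandhar \cite{GD} showed that restricted strong concavity (RSC) and restricted smoothness (RSM) do suffice. Their algorithm, ProtoBasic, keeps the $m$ elements of largest gradient at the origin. Its ratio is $c_m/\tC_m$, the quotient of the RSC and RSM constants at sparsity $m$.

In this paper, we give three deterministic one-pass algorithms that improve on this guarantee. The main one, ProtoRamp, stores $km$ elements, selects among them fractionally, and rounds. It benefits from the fact that rounding changes two coordinates at a time, and so pays only for the pairwise smoothness $D=\tC_2$. Its guarantee is never below that of ProtoBasic. If $c$ and $C$ are the constants at sparsity $(k+1)m$ and $D\ll C$, its ratio is about $4\bigl(\frac{k}{k+1}\bigr)^2\frac cC$, which is $\frac{16}{9}\frac cC$ already for $k=2$. As $k$ grows the ratio tends to the number $\rho$ in the abstract, and we prove that this limit is optimal for all $c<D\le C$.

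The second algorithm, ProtoProbe, uses only the constants $c_m$, $\tC_2$ and $\tC_m$, all of which exist under the hypotheses of \cite{GD}. It beats $c_m/\tC_m$ whenever $\tC_2<\tC_m$. The gain is tiny but independent of $m$ and $n$, and no such gain is possible when $\tC_2=\tC_m$.

We then turn to the application studied in \cite{GD}, prototype selection with a Gaussian kernel. There $c_m/\tC_m$ is close to zero as soon as two data points nearly coincide. The third algorithm, ProtoPool, has ratio $1/5-\epsilon$ for every non-negative kernel, and $1/5$ is optimal for this class.

\section{Preliminaries}
We write $\|x\|$ for the Euclidean norm and $x^+$ for the positive part of $x$. The vector $x_Z$ agrees with $x$ on $Z$ and is zero elsewhere. Throughout, $l:\mathbb{R}^n_+\to\mathbb{R}$ is differentiable, $l(0)=0$ and $g=\nabla l(0)$.

\medskip\noindent\textbf{Definition 1 (RSC and RSM):} Positive numbers $c_r$ and $\tC_r$ are RSC and RSM constants of $l$ at sparsity $r$ if
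\begin{align*}
l(y)&\le l(x)+\ip{\nabla l(x)}{y-x}-\tfrac{c_r}{2}\|y-x\|^2 &&\text{for all $r$-sparse } x,y\ge0,\\
l(y)&\ge l(x)+\ip{\nabla l(x)}{y-x}-\tfrac{\tC_r}{2}\|y-x\|^2 &&\text{for all } x,y\ge0 \text{ with } \|y-x\|_0\le r.
\end{align*}
These are the conventions of \cite{GD}. Any valid constants may be used, and for $r\ge2$ we take $c_r\le\tC_2\le\tC_r$.

\medskip\noindent\textbf{Definition 2 (Pair move):} Let $D=\tC_2$. Take a segment in $\mathbb{R}^n_+$ that contains $w$ and along which only two coordinates vary. A pair move replaces $w$ by the endpoint at which $l+\frac D2\|\cdot\|^2$ is larger. By RSM this function is convex on the segment. Hence any $\hat w$ reached from $w$ by pair moves satisfies
\begin{equation}\label{eq:move}
l(\hat w)\ge l(w)-\tfrac D2\bigl(\|\hat w\|^2-\|w\|^2\bigr).
\end{equation}

\noindent\textbf{Definition 3 (The ratio):} For $0<c\le D\le C$, let $\rho=\rho(c,D,C)\in[c/C,c/D]$ and $\lambda=\lambda(c,D,C)$ solve
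\begin{equation}\label{eq:rho}
\rho\lambda^2=cC,\qquad 2\lambda=C+c+(1-\rho)D.
\end{equation}
Lemma~\ref{lem:rho} shows that the solution exists and is unique.

\section{Problem Statement}
Let $2\le m\le n$ and put
\[
f(L)=\max\{l(w): w\ge0,\ \supp(w)\subseteq L\}.
\]
Let $L^\ast$ maximize $f$ among sets of size $m$. We seek a set $S$ with $|S|\le m$ and $f(S)/\OPT$ as large as possible.

The coordinates arrive once, in a worst case order. An algorithm has access to the restriction of $l$ to the elements it stores together with the arriving one. A discarded element is lost, and $S$ must consist of stored elements. Our impossibility results allow randomization, unlimited computation and unlimited auxiliary memory.

Let $G$ denote a set of $m$ elements with the largest $g_j$. The result to be improved is \cite[Theorem 5.3]{GD}:
\begin{equation}\label{eq:old}
f(G)\ge \frac{c_m}{\tC_m}\,\OPT .
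\end{equation}

\section{Related Work}
To our knowledge, \eqref{eq:old} has remained the best one-pass guarantee for this class in a worst case order. The single round case of Sakaue's multi-stage matching pursuit also gives an inverse restricted condition number \cite{sakaue}. Streak \cite{weakstream} needs a random order. Greedy methods reach $1-e^{-c_{2m}/\tC_1}$ \cite{weaksub,proto} but scan the data $m$ times, and local search \cite{fujii} also needs repeated access.

Without a sparsity constraint, one gradient step gains the Kantorovich fraction $4cC/(C+c)^2$ of the optimum \cite{dKGT,THG}. Lemma~\ref{lem:key} is a relative of that bound. The interpolation inequalities behind those results can fail for functions defined only on a convex subset \cite{drori}, so we give a different proof that stays inside the orthant. Liu and Barber \cite{LB} showed that hard thresholding is suboptimal for iterative methods. Diakonikolas et al.\ \cite{nnls} used non-negative data to remove conditioning from the running time of non-negative least squares, without a sparsity constraint.

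We borrow several tools. Pair moves are pipage rounding \cite{pipage}. ProtoPool uses parallel thresholds as in \cite{sieve,GD}, offline optimization over the stored elements as in \cite{alaluf}, and Maurey's sampling argument \cite{pisier}. Our hard instances hide optimal elements among indistinguishable decoys, as in \cite{weakstream,FNSZ}.

\section{Methods and Results}
We first present ProtoRamp, its guarantee and the matching impossibility result. We then treat constants of sparsity $m$, and finally non-negative kernels. Appendix~\ref{sec:proofs} contains the full proofs.

\subsection{Algorithmic Description for ProtoRamp}
Fix an integer $k\ge2$ and let $c=c_{(k+1)m}$, $C=\tC_{(k+1)m}$ and $D=\tC_2$. If $D=C$ then $\rho(c,D,C)=c/C$, and ProtoBasic already attains it. So assume $D<C$. Define
\begin{equation}\label{eq:Dk}
D_k=D+\frac{C+c}{kC+c}\,(C-D)\in(D,C),
\end{equation}
let $\lambda=\lambda(c,D_k,C)$, and consider the ramp
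\[
\phi(\gamma)=\begin{cases}0,&\gamma<D_k,\\[2pt]
\min\Bigl\{1,\ \frac1k+\bigl(1-\frac1k\bigr)\frac{\gamma-D_k}{\lambda-D_k}\Bigr\},&\gamma\ge D_k.\end{cases}
\]
Algorithm~\ref{alg:ramp} selects element $j$ to the extent $\phi(g_j/v)$, with the scale $v$ chosen to make the total $m$. As in ProtoBasic, an arrival costs one partial derivative and one heap operation. The constants are needed only after the pass. Rounding uses at most $2km$ evaluations of $l$.

\begin{algorithm}[t]
\caption{ProtoRamp}\label{alg:ramp}
\begin{algorithmic}[1]
\STATE During the pass, keep the set $T$ of the $\min\{km,n\}$ elements with the largest $g_j$.
\STATE If at most $m$ of them have $g_j>0$, return $G$.
\STATE Let $v>0$ be the largest number with $\sum_{j\in T}\phi(g_j/v)\ge m$.
\STATE Set $z_j=\phi(g_j/v)$ on $T$ and $z_j=0$ elsewhere. Lower entries with $g_j=D_kv$, keeping them non-negative, until $\sum_j z_j=m$.
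\STATE Set $w_j=vz_j$ if $z_j<1$, and $w_j=g_j/\lambda$ if $z_j=1$. Set $\hat w=w$.
\STATE While two entries of $\hat w$ lie in $(0,v)$, make the pair move on the segment where their sum is fixed and both lie in $[0,v]$.
\STATE Return the better of $\supp(\hat w)$ and $G$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{lemma}\label{lem:rho}
System \eqref{eq:rho} has a unique solution with $\rho\in[c/C,c/D]$, and
\[
\frac{4cC}{(C+c+D)^2}\le\rho\le\frac{4cC}{(C+c)^2}.
\]
If $D<C$, then $c/C<\rho<c/D$ and $(C+D)/2<\lambda<C$, and moreover $\rho(c,D_k,C)\ge\bigl(1-\frac4{k+1}\bigr)\rho(c,D,C)$.
\end{lemma}
\begin{proof}[Proof Sketch]
After eliminating $\lambda$, the equation is monotone in $\sqrt\rho$ with slope at least $C-D$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $c=c_r$ and $C=\tC_r$, let $D'$ be any number in $[c,C)$, and let $\rho=\rho(c,D',C)$ and $\lambda=\lambda(c,D',C)$. If $w,y\ge0$ and $|\supp(w)\cup\supp(y)|\le r$, then
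\[
l(w)-\rho\, l(y)\ \ge\ \ip{g-\lambda w}{w-\rho y}+\frac{D'}{2}\|w-\rho y\|^2 .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
On the cone spanned by $w$ and $y$, a projective change of variables gives a bounded function that is convex in one variable and concave in the other. The claim compares two of its values.
\end{proof}

\begin{theorem}[Improved guarantee for RSC and RSM functions]\label{thm:main}
Let $k\ge2$, $c=c_{(k+1)m}$, $C=\tC_{(k+1)m}$ and $D=\tC_2<C$. For every stream order, ProtoRamp stores at most $km$ elements and returns a set $S$ with $|S|\le m$ and
\[
f(S)\ \ge\ \max\Bigl\{\frac{c_m}{\tC_m},\ \rho(c,D_k,C)\Bigr\}\,\OPT .
\]
Here $\rho(c,D_k,C)>c/C$ and $\rho(c,D_k,C)\ge\bigl(1-\frac4{k+1}\bigr)\rho(c,D,C)$.
\end{theorem}
\begin{proof}[Proof Sketch]
The bound of Lemma~\ref{lem:key} and the rounding loss both split over coordinates. Coordinate $j$ earns $D_kv^2z_j/2$, and each element of $L^\ast$ costs at most $D_kv^2/2$. The totals cancel because $\sum_jz_j=m$.
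\end{proof}

\subsection{Impossibility Result}
The limiting ratio cannot be improved even for quadratic objectives
\begin{equation}\label{eq:quad}
l(w)=\mu^Tw-\tfrac12w^TKw
\end{equation}
whose constants hold at every sparsity.

\begin{theorem}[Optimality of $\rho$]\label{thm:lb}
Let $0<c<D\le C$ and $\epsilon>0$, and fix a sufficiently large $m$. For every one-pass algorithm storing $o(n)$ elements and all large $n$, there is an objective \eqref{eq:quad} with $cI\preceq K\preceq CI$ and $\tC_2=D$ on which $\mathbb{E}f(S)\le(\rho(c,D,C)+\epsilon)\OPT$.
\end{theorem}
\begin{proof}[Proof Sketch]
Most of a good solution arrives early among decoys. Its value depends on a small group of elements that arrives last.
\end{proof}

In \cite{GD}, the algorithm ProtoStream is shown to reach $c_m/\tC_1$ provided a suitable candidate set fills up. Taking $D=2c$ and $C\gg c$ shows that no one-pass algorithm with $o(n)$ memory has that ratio unconditionally.

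\subsection{Algorithmic Description for ProtoProbe}
We now assume only the hypotheses of \eqref{eq:old}. Divide $l$ by $\tC_m$, so that $\tC_m=1$. Write $c=c_m$ and $D=\tC_2=1-4\delta$, and suppose $\delta>0$. ProtoProbe examines the gradient a second time, at a point close to the origin.

It maintains the current set $G$ and the value $\tau=\min_{j\in G}g_j^+$, with $\tau=0$ until $m$ elements have arrived. For each integer power $\theta$ of $1-\delta$ in $((1-\delta)^2\tau,\tau]$ it runs a probe, so at most two probes are alive.

A probe starts when $\tau$ first reaches $\theta$. At that moment $G$ is the set $U$ of the first $m$ elements with $g_j\ge\theta$. The probe stores $U$ and defines
\[
u=\eta\mathbf 1_U,\qquad \eta=\delta^4\theta/112,\qquad h=\nabla l(u)+cu .
\]
From then on it keeps the set $Z$ of the $m$ elements with the largest $h_j$ among all those with $g_j\ge\theta$.

If $\tau=0$ at the end, return $G$. Otherwise take the live probe with $\theta\le(1-\delta)\tau$, and set $w=u+h_Z^+$ and $R=\{j\in Z:(1-\delta)g_j<\tau\}$. Assign the elements of $U\setminus Z$ to those of $R$ as evenly as possible. Merge each $j\in R$ and the elements assigned to it into one coordinate, by pair moves that put the sum of two entries on one of them. Return the better of $G$ and the support of the resulting vector $\hat w$.

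\begin{theorem}[Strict improvement at sparsity $m$]\label{thm:probe}
If $\delta=(1-\tC_2/\tC_m)/4>0$, then ProtoProbe stores at most $5m$ elements and returns a set $S$ with $|S|\le m$ and
\[
f(S)\ge\Bigl(1+\frac{\delta^8}{6000}\Bigr)\frac{c_m}{\tC_m}\,\OPT .
\]
\end{theorem}
\begin{proof}[Proof Sketch]
If little of the gradient on $G$ lies near the cutoff $\tau$, then $G$ itself beats \eqref{eq:old}. Otherwise the probe gains a term linear in $\eta$ and loses only quadratic terms.
\end{proof}

\subsection{Algorithmic Description for ProtoPool}
Prototype selection maximizes \eqref{eq:quad}, where $K$ is a kernel matrix and $\mu_j=g_j$ is the mean similarity of element $j$ to the target data \cite{proto,GD}. Call $K$ a \emph{non-negative kernel} if it is positive semidefinite, with non-negative entries and positive diagonal. Rescaling each coordinate on arrival leaves $f$ unchanged, so we assume $K_{jj}=1$. Write $\|x\|_K^2=x^TKx$.

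On this class the ratio of ProtoBasic can be arbitrarily close to $1/m$. To see this, take $m$ orthonormal elements with $\mu_j=1$ and $m$ near-duplicates of another element with $\mu_j$ slightly above $1$. Algorithm~\ref{alg:pool} avoids this by collecting diverse pools of elements and optimizing over their union.

\begin{algorithm}[t]
\caption{ProtoPool}\label{alg:pool}
\begin{algorithmic}[1]
\STATE For each integer power $\tau$ of $1+\epsilon$, start a pool $u^\tau=0$. Zero pools are not stored.
\FOR{each arriving element $j$}
\STATE Update the element $j_0$ with the largest $\mu_j$. Discard for good all pools with $\tau<\mu_{j_0}/(8\sqrt m)$.
\STATE For each remaining pool let $a=\mu_j-(Ku^\tau)_j-\tau$. If $a>\epsilon\tau$ and $\|u^\tau\|_0<25m/\epsilon^2$, set $u^\tau_j=a$.
\ENDFOR
\STATE If $\mu_{j_0}\le0$, return $\emptyset$. Otherwise let $T$ consist of $j_0$ and the supports of the remaining pools.
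\STATE Find $p\ge0$ supported in $T$ that maximizes the concave function $l(p)-\|p\|_1^2/(2m)$.
\STATE Return $m$ independent draws from $p/\|p\|_1$, derandomized as in Appendix~\ref{sec:poolproof}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee independent of conditioning]\label{thm:pool}
For every non-negative kernel, every $\mu$ and every $\epsilon\in(0,1)$, ProtoPool stores $O(\epsilon^{-3}m\log m)$ elements and returns a set $S$ with $|S|\le m$ and
\[
f(S)\ge\frac{\OPT}{5(1+\epsilon)^4}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
The optimality conditions for $p$ single out a pool that never fills up and has $\|u^\tau\|_K\le2\|p\|_K$. That pool certifies an upper bound on $\OPT$.
\end{proof}

\begin{theorem}[Optimality of $1/5$]\label{thm:lb5}
Let $\epsilon>0$ and fix a sufficiently large $m$. For every one-pass algorithm storing $o(n)$ elements and all large $n$, there is an objective \eqref{eq:quad} with a positive definite non-negative kernel on which $\mathbb{E}f(S)\le(1/5+\epsilon)\OPT$.
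\end{theorem}
\begin{proof}[Proof Sketch]
Each of $m$ blocks hides one member of an orthonormal family. For the same total weight, any $m$ decoys pay almost five times the quadratic cost of that family.
\end{proof}

\section{Discussion}
We have found the optimal one-pass ratio for two classes. It is $\rho(c,D,C)$ when the RSC and RSM constants hold at a large multiple of $m$, and $1/5$ for non-negative kernels. Both impossibility results concern large $m$ and count stored elements. The second ranges over all non-negative kernels and all $\mu$, so a particular kernel may allow more.

Restricted constants can deteriorate as the sparsity grows, and then Theorem~\ref{thm:main} may give no more than \eqref{eq:old}. In terms of $c_m$, $\tC_2$ and $\tC_m$ alone, Theorems~\ref{thm:lb} and~\ref{thm:probe} decide when \eqref{eq:old} can be beaten, but they leave a gap of up to a factor $4$. Closing it is open. We have not evaluated the algorithms empirically.

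\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rho}}
If $D=C$, the solution is $\rho=c/C$ and $\lambda=C$. Let $D<C$ and put $\Phi(x)=x\,(C+c+(1-x^2)D)$. System \eqref{eq:rho} says that $\Phi(\sqrt\rho)=2\sqrt{cC}$. On $[0,\sqrt{c/D}]$ we have $\Phi'\ge C+D-2c\ge C-D>0$. Also
\[
\Phi\bigl(\sqrt{c/C}\bigr)<2\sqrt{cC}<\sqrt{c/D}\,(C+D)=\Phi\bigl(\sqrt{c/D}\bigr).
\]
So the root exists, is unique, and satisfies $c/C<\rho<c/D$. The bounds on $\lambda$ follow from \eqref{eq:rho}. The displayed bounds on $\rho$ follow from $C+c\le2\lambda\le C+c+D$.

Let $x=\sqrt{\rho(c,D,C)}$ and $x_k=\sqrt{\rho(c,D_k,C)}$. Both are at most $\sqrt{c/D}$, and
\[
\Phi(x)-\Phi(x_k)=x_k(1-x_k^2)(D_k-D)\le\tfrac{2}{k+1}\,x_k\,(C-D).
\]
Hence $x\le(1+\frac2{k+1})x_k$, which gives $x_k^2\ge(1-\frac4{k+1})x^2$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
\emph{Parameters.} By Lemma~\ref{lem:rho}, $\omega=(C-\lambda)/(\lambda-c)$ lies in $(0,1)$. Put
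\[
s=\lambda\omega/C,\qquad t=\rho s=c\omega/\lambda,\qquad a=1/s-1,\qquad b=1-t .
\]
Then $0<t<s<1$ and $st=c\omega^2/C$. Using $\lambda=(C+c\omega)/(1+\omega)$, we find
\[
a-b=\frac{(1-\omega)(C-c\omega^2)}{\lambda\omega(1+\omega)}>0,\qquad b-sta=1-2t+st>(1-t)^2 .
\]
Thus $(a,b)$ is an interior point of the convex cone $\mathcal W=\{(X,Y):X>0,\ stX\le Y\le X\}$.

We also need the identities
\begin{equation}\label{eq:ids}
\frac{c-Cst}{1-st}=\rho D',\qquad \frac{C-cst}{1-st}=2\lambda-D',\qquad \frac{s(C-c)}{1-st}=\lambda-D'.
\end{equation}
Substituting for $\omega$ turns the first fraction into $cC(2\lambda-C-c)/(\lambda^2-cC)$, which is $\rho D'$ by \eqref{eq:rho}. The first two fractions sum to $C+c$, which gives the second identity. The second fraction exceeds the third by $\lambda$, because
\[
C-\lambda-s(C-c)+st(\lambda-c)=\omega\Bigl[\lambda-c-\frac{\lambda(C-c)}{C}+\frac{c(C-\lambda)}{C}\Bigr]=0 .
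\]

\emph{Change of variables.} Let $P=(w-ty)/(1-st)$ and $Q=t(y-sw)/(1-st)$, so that $w=P+Q$ and $y=sP+Q/t$. For $(X,Y)\in\mathcal W$, the point
\[
\frac PX+\frac QY=\frac{1}{1-st}\Bigl[\Bigl(\frac1X-\frac{st}{Y}\Bigr)w+t\Bigl(\frac1Y-\frac1X\Bigr)y\Bigr]
\]
is a non-negative combination of $w$ and $y$. On the set of such combinations, $l+\frac C2\|\cdot\|^2$ is convex and $l+\frac c2\|\cdot\|^2$ is concave. Write $\bar l=l-\ip{g}{\cdot}$ and define
\[
H(\xi,\zeta)=\bar l(\xi P+\zeta Q)+\tfrac C2\xi^2\|P\|^2+\tfrac c2\zeta^2\|Q\|^2,\qquad F(X,Y)=XY\,H(1/X,1/Y).
\]
Then $H$ is convex in $\xi$ and concave in $\zeta$. The perspective map $\psi\mapsto X\psi(1/X)$ preserves convexity and concavity on $X>0$. So on $\mathcal W$ the function $F$ is convex in $X$ and concave in $Y$. It is also bounded there, since $|\bar l(x)|\le\frac C2\|x\|^2$ at the points concerned and $st\le Y/X\le1$.

\emph{Comparison.} Write $F_{i,j}=F(1+ia,1+jb)$ and $d_i=F_{i,i}-F_{i+1,i-1}$. The points $(1,1)$, $(1/s,1)$ and $(1/s,t)$ lie in $\mathcal W$, and so do their translates by non-negative multiples of $(a,b)$. Hence for $i\ge0$,
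\[
F_{i,i}+F_{i+2,i}\ \ge\ 2F_{i+1,i}\ \ge\ F_{i+1,i-1}+F_{i+1,i+1},
\]
which says that $d_i\ge d_{i+1}$. Now fix an integer $N\ge1$. Since $(a,b)$ is interior, all points below lie in $\mathcal W$ for large $i$. Convexity and concavity then give
\begin{align*}
d_0\ge d_i&=(F_{i,i}-F_{i+1,i})+(F_{i+1,i}-F_{i+1,i-1})\\
&\ge\frac{F_{i,i}-F_{i+N,i}}{N}+\frac{F_{i+1,i-1+N}-F_{i+1,i-1}}{N}\ \ge\ -\frac{4\sup|F|}{N}.
\end{align*}
As $N$ is arbitrary, $d_0\ge0$. That is, $F(1,1)\ge F(1/s,t)$, which rearranges to
\[
\bar l(w)-\rho\,\bar l(y)\ge-\frac{C\|w-ty\|^2-c\rho\|y-sw\|^2}{2(1-st)} .
\]
The numerator equals $(C-cst)\|w\|^2-2\rho s(C-c)\ip wy-\rho(c-Cst)\|y\|^2$. By \eqref{eq:ids}, the right side is therefore $-\lambda\ip{w}{w-\rho y}+\frac{D'}2\|w-\rho y\|^2$. Adding $\ip{g}{w-\rho y}$ to both sides proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $D'=D_k$ and $\rho=\rho(c,D',C)$. By \eqref{eq:old} and Lemma~\ref{lem:rho}, it suffices to prove $f(S)\ge\rho\,\OPT$. Let $y\ge0$ be supported in $L^\ast$ with $l(y)=\OPT$.

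If the algorithm stops at line 2, then $w=g^+/\lambda$ is supported in $G$. Every coordinate contributes a non-negative amount to the right side of Lemma~\ref{lem:key}, so $f(G)\ge\rho\,l(y)$.

Otherwise, $\sum_{j\in T}\phi(g_j/v)$ is non-increasing and left-continuous in $v$. It exceeds $m$ for small $v$ and vanishes for large $v$, so line 3 is well defined. Its jump at $v$ comes from the entries with $g_j=D'v$, so line 4 is feasible.

Each move in line 6 reduces the number of entries in $(0,v)$. The sum of these entries is always a multiple of $v$, so none remains at the end. Thus $\hat w$ is $m$-sparse and $\|\hat w\|^2-\|w\|^2=v^2\sum_jz_j(1-z_j)$.

We claim that the residuals $r_j=g_j-\lambda w_j$ have the following properties.
\begin{enumerate}
\item[(a)] If $z_j=0$, then $r_j\le D'v$.
\item[(b)] If $0<z_j<1$, then $\frac{D+D'}2(1-z_j)v\le r_j\le D'(1-z_j)v$.
\item[(c)] If $z_j=1$, then $r_j=0$ and $w_j\ge v$.
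\end{enumerate}
Part (c) is immediate, and so is (a) for $j\in T$. If some $j\notin T$ had $g_j>D'v$, then all $km$ elements of $T$ would have $z_i>1/k$, contradicting $\sum_iz_i=m$.

For (b), the point $(z_j,g_j/v)$ lies on the polygonal line through $(0,D')$, $(1/k,D')$ and $(1,\lambda)$. Both inequalities are affine in this point, so we check the vertices. The first and last are clear. At the middle one, the upper bound says $\lambda\ge D'$, which holds by Lemma~\ref{lem:rho}. The lower bound says $2\lambda-D'-D\le k(D'-D)$. This follows from \eqref{eq:rho}, $\rho\ge c/C$ and \eqref{eq:Dk}:
\[
2\lambda-D'-D=C-D+c-\rho D'\le C-D+\tfrac cC(C-D')=k(D'-D).
\]

The supports of $w$ and $y$ together have at most $(k+1)m$ elements. By Lemma~\ref{lem:key} and \eqref{eq:move}, $l(\hat w)-\rho\,l(y)\ge\sum_j\Psi_j$, where
\[
\Psi_j=r_j(w_j-\rho y_j)+\tfrac{D'}2(w_j-\rho y_j)^2-\tfrac D2v^2z_j(1-z_j).
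\]

For $j\notin L^\ast$ we have $y_j=0$, and we claim $\Psi_j\ge\frac{D'}2v^2z_j$. This is clear when $z_j\in\{0,1\}$. Otherwise the lower bound in (b) gives $\Psi_j\ge\frac{D'}2v^2[z_j(1-z_j)+z_j^2]$, as needed.

For $j\in L^\ast$ we claim $\Psi_j\ge\frac{D'}2v^2(z_j-1)$. If $z_j=0$, then (a) and $y_j\ge0$ give $\Psi_j\ge-D'v\rho y_j+\frac{D'}2(\rho y_j)^2\ge-\frac{D'}2v^2$. If $z_j>0$, then $0\le r_j\le D'(1-z_j)v$. Completing the square and using $D\le D'$ gives
\[
\Psi_j\ge-\frac{r_j^2}{2D'}-\frac{D'}2v^2z_j(1-z_j)\ge-\frac{D'}2v^2(1-z_j).
\]
Summing, $\sum_j\Psi_j\ge\frac{D'}2v^2\bigl(\sum_jz_j-m\bigr)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
Let $\rho$ and $\lambda$ solve \eqref{eq:rho}, and note that $\rho\le c/D<1$. Put $\alpha=\sqrt{(1-\rho)\lambda}$, $\beta=\sqrt{\lambda-D}$ and
\[
K_0=\rho\begin{pmatrix}D&0\\0&\lambda\end{pmatrix}+\begin{pmatrix}\beta^2&-\alpha\beta\\-\alpha\beta&\alpha^2\end{pmatrix}.
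\]
By \eqref{eq:rho}, $K_0$ has trace $C+c$ and determinant $\rho\lambda^2=cC$. Its eigenvalues are therefore $c$ and $C$.

\emph{The instance.} Let $b=\lceil\sqrt m\rceil$ and $D_0=(bD-2C)/(b-2)$. For large $m$ we have $c\le D_0\le D$ and $m-b\ge b$. Let $B$ be the last $b$ elements of the stream. Let $A$ be a uniformly random set of $m-b$ of the first $N=n-b$ elements, and call the others decoys. Let $e_A$ and $e_B$ be the normalized indicator vectors of $A$ and $B$.

On $\mathbb{R}^{A\cup B}$, let $K$ act as $K_0$ in the basis $(e_A,e_B)$ and as $D_0I$ on the orthogonal complement. For a $2$-sparse $x$ in this space,
\[
x^TKx\le D_0\|x\|^2+(C-D_0)\bigl(\ip{x}{e_A}^2+\ip{x}{e_B}^2\bigr)\le\bigl(D_0+\tfrac2b(C-D_0)\bigr)\|x\|^2=D\|x\|^2 .
\]
The elements of $A$ share a diagonal entry $d\in[c,D]$, and $d\to D$ as $m\to\infty$. Let $y=\alpha e_A+\beta e_B$, and on $A\cup B$ set $\mu=Ky=\rho(D\alpha e_A+\lambda\beta e_B)$.

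Each decoy gets diagonal entry $d$, zero off-diagonal entries, and the same $\mu_j$ as the elements of $A$. Then $cI\preceq K\preceq CI$, the constant $\tC_2=D$ is valid, and
\[
\OPT\ge l(y)=\tfrac\rho2(D\alpha^2+\lambda\beta^2)>0 .
\]
The vector $e_B$ is an eigenvector of the principal submatrix $K_{BB}$, with eigenvalue $\lambda$. So any set $S$ of at most $m$ elements that avoids $A$ has
\[
f(S)\le\frac{(\rho\lambda\beta)^2}{2\lambda}+\frac{m}{m-b}\cdot\frac{(\rho D\alpha)^2}{2d}\le\frac{m}{m-b}\cdot\frac Dd\cdot\rho\,\OPT .
\]
For large $m$ this is at most $(\rho+\epsilon/2)\OPT$.

\emph{The algorithm loses $A$.} Suppose it stores at most $M$ elements, and fix its random bits. Consider a reference run in which the first $N$ elements are all decoys, and let $T_i$ be the set stored after arrival $i$. These sets do not depend on $A$.

Call $A$ bad if it meets $T_N$, or if it meets $T_{i-1}$ for some $i\in A$. This has probability at most $Mm/N+NM(m/N)^2=o(1)$. On any subset of the first $N$ elements with at most one member of $A$, the objective is the same as in the reference run. So if $A$ is not bad, the two runs coincide through arrival $N$ by induction, and the output avoids $A$.

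The value $\OPT$ does not depend on $A$. Averaging over $A$ and the random bits therefore gives a fixed $A$ with the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:probe}}
The algorithm stores $G$ and at most two pairs $(U,Z)$. We keep the normalization $c\le D=1-4\delta<\tC_m=1$, so that $\delta<1/4$. Let $G$ and $\tau$ have their final values, and let $\Gamma=\|g_G^+\|$. Let $r$ be the number of $i\in G$ with $(1-\delta)g_i^+<\tau$.

If $\tau>0$, then $r\ge1$, and exactly $m-r$ elements of the stream have $(1-\delta)g_j\ge\tau$. Hence $|R|\ge r$, the merging step is well defined, and $\hat w$ is $m$-sparse.

\emph{Step 1: the gradient near the origin.} Let $u,y\ge0$ be any $m$-sparse vectors. Put $h=\nabla l(u)+cu$ and $\Delta=h-g$. RSM gives $l(u)-\ip{\nabla l(u)}{u}\le\frac12\|u\|^2$ and $l(u)\ge\ip gu-\frac12\|u\|^2$. Applying RSC and RSM at $u$, we obtain
\begin{align}
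l(y)&\le\tfrac12\|u\|^2+\ip hy-\tfrac c2\|y\|^2,\label{eq:p1}\\
l(u+y)&\ge\ip gu-\tfrac12\|u\|^2+\ip hy-c\ip uy-\tfrac12\|y\|^2.\label{eq:p2}
\end{align}
By \eqref{eq:p1},
\begin{equation}\label{eq:p3}
c\,\OPT\le\tfrac12\|u\|^2+\tfrac12\|h^+_{L^\ast}\|^2 .
\end{equation}
In particular, $u=0$ gives $\Gamma^2\ge2c\,\OPT$.

We claim that $\|\Delta_J\|\le5\|u\|$ whenever $|J|\le m$. Combine \eqref{eq:p1} with $l(y)\ge\ip gy-\frac12\|y\|^2$ at $y=(-\Delta_J)^+$. This gives $\|(-\Delta_J)^+\|\le\|u\|$.

For the positive part, split the support of $x=u+y$ into at most $m$ groups of size at most two. Independently in each pair, double a uniformly random entry and set the other to zero. The result $\hat x$ is $m$-sparse, with $\mathbb{E}\hat x=x$ and $\mathbb{E}\|\hat x\|^2\le2\|x\|^2$. Jensen's inequality, applied one pair at a time, and RSC at the origin give
\[
l(x)+\tfrac12\|x\|^2\le\mathbb{E}\bigl[l(\hat x)+\tfrac12\|\hat x\|^2\bigr]\le\ip gx+\|x\|^2 .
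\]
With \eqref{eq:p2} and $c\le1$, this yields $\ip\Delta y\le\|u+y\|^2$. Taking $y$ parallel to $\Delta_J^+$ with $\|y\|=\|u\|$ gives $\|\Delta_J^+\|\le4\|u\|$, and the claim follows.

\emph{Step 2: a general estimate.} Let $P\supseteq G$, and let $Z$ be the $m$ elements of $P$ with the largest $h_j$. Choose an injection $\pi:L^\ast\setminus P\to G\setminus L^\ast$. Replacing each $j\in L^\ast\setminus P$ by $\pi(j)$ turns $L^\ast$ into an $m$-subset of $P$. Therefore
\[
\|h^+_{L^\ast}\|^2-\|h_Z^+\|^2\le\sum_{j\in L^\ast\setminus P}\bigl[(h_j^+)^2-(h_{\pi(j)}^+)^2\bigr].
\]
Put $\epsilon_j=|\Delta_j|+|\Delta_{\pi(j)}|$, so that $\sum_j\epsilon_j^2\le100\|u\|^2$. Call $j$ close if $g_j^+>(1-\delta)g^+_{\pi(j)}$. Since $g_j^+\le\tau$, the number $q$ of close elements is at most $r$.

A close element contributes at most $(\tau+\epsilon_j)^2\le2\tau^2+\epsilon_j^2/\delta$ to the sum. Any other element has $h_j^+\le(1-\delta)h^+_{\pi(j)}+\epsilon_j$, so by convexity of the square it contributes at most $\epsilon_j^2/\delta$. Also $c\ip{u}{h_Z^+}\le D\ip{u}{g_Z^+}+5\|u\|^2$. Take $y=h_Z^+$ in \eqref{eq:p2}, subtract \eqref{eq:p3}, and use $6+50/\delta\le52/\delta$ to get
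\begin{equation}\label{eq:p4}
l(u+h_Z^+)-c\,\OPT\ \ge\ \ip{g-Dg_Z^+}{u}-\frac{52}{\delta}\|u\|^2-q\tau^2 .
\end{equation}

\emph{Step 3: the case $r\tau^2\le\delta^3\Gamma^2/26$.} Apply \eqref{eq:p4} with $P=Z=G$ and $u=\delta^2g_G^+/26$. This gives
\[
f(G)-c\,\OPT\ge(4-2-1)\frac{\delta^3\Gamma^2}{26}\ge\frac{\delta^3}{13}\,c\,\OPT,
\]
which is more than required.

\emph{Step 4: the case $r\tau^2>\delta^3\Gamma^2/26$.} Now $\tau>0$. Since $r\tau^2\le m\tau^2\le\Gamma^2$, we have $m/r<26/\delta^3$ and $m\tau^2>\delta^3\Gamma^2/26$. Use the vector $u$ of the final probe and $P=\{j:g_j\ge\theta\}$. Then $(1-2\delta)\tau\le\theta\le(1-\delta)\tau$, so $P\supseteq G$ and $q=0$.

Let $M_j$ be the total weight assigned to $j\in R$. Then $\sum_jM_j=\eta|U\setminus Z|$ and $M_j\le2\eta m/r$, so $\sum_jM_j^2\le52\|u\|^2/\delta^3$. For $j\in R$ we have $w_j\le\tau/(1-\delta)+u_j+|\Delta_j|$. Moreover, $\sum_{j\in R}(u_j+|\Delta_j|)^2\le36\|u\|^2$ and $D/(1-\delta)\le1-3\delta$. By \eqref{eq:move}, merging loses at most
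\[
\frac D2\sum_{j\in R}\bigl(2w_jM_j+M_j^2\bigr)\le(1-3\delta)\tau\eta\,|U\setminus Z|+\Bigl(18+\frac{52}{\delta^3}\Bigr)\|u\|^2 .
\]

Subtract this from \eqref{eq:p4}. The linear term of each $i\in U\setminus Z$ is $\eta(g_i-(1-3\delta)\tau)\ge\delta\tau\eta$. That of each $i\in U\cap Z$ is $4\delta\eta g_i\ge\delta\tau\eta$. Since $\|u\|^2=m\eta^2$ and $18+52/\delta\le4/\delta^3$,
\[
l(\hat w)-c\,\OPT\ge m\Bigl(\delta\tau\eta-\frac{56\eta^2}{\delta^3}\Bigr)\ge\frac{m\delta\tau\eta}{2}\ge\frac{\delta^5m\tau^2}{448}\ge\frac{\delta^8\Gamma^2}{11648}\ge\frac{\delta^8}{5824}\,c\,\OPT .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}\label{sec:poolproof}
A pool with $\tau\ge\mu_{j_0}$ is still zero. So only $O(\epsilon^{-1}\log m)$ pools need attention at any time, each with $O(m/\epsilon^2)$ elements. If $\mu_{j_0}\le0$ at the end, then $\OPT=0$. Assume otherwise.

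Let $V^2=\|p\|_K^2+\|p\|_1^2/m$. Optimality of $p$ gives
\begin{equation}\label{eq:kkt}
\mu_j\le(Kp)_j+\|p\|_1/m\qquad(j\in T),
\end{equation}
with equality on $\supp(p)$. So the maximum in line 7 equals $V^2/2$. Comparing with the weight $\mu_{j_0}/2$ on $j_0$ alone gives $V\ge\mu_{j_0}/\sqrt2$.

Give each of the $m$ draws the weight $\|p\|_1/m$. The resulting vector $\hat p$ satisfies
\[
\mathbb{E}\,l(\hat p)=\mu^Tp-\frac12\Bigl(1-\frac1m\Bigr)\|p\|_K^2-\frac{\|p\|_1^2}{2m}\ge\frac{V^2}{2}.
\]
Because $l$ is quadratic, the conditional expectations are explicit. Fixing the draws one at a time so as to maximize them gives $f(S)\ge V^2/2$ deterministically.

It remains to bound $\OPT$. Let $\tau_0=\max\{\|p\|_1/m,\ V/(5\sqrt m)\}$, and let $\tau$ be the threshold in $[\tau_0,(1+\epsilon)\tau_0)$. Since $\tau\ge\mu_{j_0}/(8\sqrt m)$, its pool was never discarded. Let $u$ be its final value.

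Setting an entry of this pool to $a$ raises $l$ by $\tau a+a^2/2$. Together with \eqref{eq:kkt}, this gives
\[
\tau\|u\|_1+\tfrac12\|u\|^2+\tfrac12\|u\|_K^2=\mu^Tu\le\tau\|u\|_1+u^TKp .
\]
Hence $\|u\|^2+\|u-p\|_K^2\le\|p\|_K^2$. It follows that $\|u\|_K\le2\|p\|_K$ and $\|u\|^2\le V^2\le25m\tau^2$. Each non-zero entry of $u$ exceeds $\epsilon\tau$, so $\|u\|_0<25m/\epsilon^2$, and the size test never failed.

Consequently $\mu_j-(Ku^\tau)_j\le(1+\epsilon)\tau$ held right after $j$ was processed. The entries of $K$ are non-negative, so later updates preserve this. Thus
\[
\mu_j\le(1+\epsilon)\tau+(Ku)_j\qquad\text{for every } j .
\]

Let $y$ be an optimal weight vector and $\sigma=\|y\|_K$. Optimality under scaling gives $\mu^Ty=\sigma^2=2\OPT$. Non-negativity of $K$ and $y$ gives $\|y\|\le\sigma$, and so $\|y\|_1\le\sqrt m\,\sigma$. Therefore
\[
\sigma^2\le(1+\epsilon)\tau\|y\|_1+y^TKu\le(1+\epsilon)^2\bigl(\sqrt m\,\tau_0+2\|p\|_K\bigr)\sigma .
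\]
The bracket is at most $\sqrt5\,V$. This follows from Cauchy--Schwarz if $\tau_0=\|p\|_1/m$, and from $\frac15+2<\sqrt5$ otherwise. Hence $\OPT\le5(1+\epsilon)^4V^2/2\le5(1+\epsilon)^4f(S)$. \qed

\subsection{Proof of Theorem~\ref{thm:lb5}}
Fix $q\in(0,1)$. Let $e_1,e_2,\dots$ and $\xi_1,\dots,\xi_n$ be jointly orthonormal vectors in a Hilbert space, and put $x_s=(1-q^2)\sum_{t\ge s}q^{t-s}e_t$. Summing a geometric series gives
\begin{equation}\label{eq:hide}
\ip{x_s}{x_t}=(1-q^2)q^{t-s}=\ip{x_s}{e_t}\qquad(s\le t).
\end{equation}

Split the stream into $m$ consecutive blocks, each of size at least $\lfloor n/m\rfloor$. In block $t$, one uniformly random element $o_t$ gets the vector $e_t$. Every other element $j$ of the block is a decoy with the vector $x_t+q\xi_j$. These vectors have unit length, are linearly independent, and have non-negative inner products. Let $K$ be their Gram matrix and let $\mu_j=1$ for all $j$. The set $\{o_1,\dots,o_m\}$ shows that $\OPT\ge m/2$.

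Suppose the algorithm stores at most $M$ elements, and fix its random bits. Consider a reference run in which every element is a decoy. Except with probability $mM/\lfloor n/m\rfloor=o(1)$, for each $t$ the position $o_t$ is not stored at the end of block $t$ in that run.

By \eqref{eq:hide}, the element $o_t$ has the same inner products with the decoys of blocks $1,\dots,t$ as a decoy in its place would have. So on this event the two runs coincide by induction, and the output contains only decoys.

Let $w\ge0$ be supported on at most $m$ decoys, with total weight $W$, of which $W_s$ lies in block $s$. Let $b=\lceil\sqrt m\rceil$ and $z=\sum_{t\le m+b}e_t$. Then $\ip{x_s}{z}\ge(1+q)(1-q^b)$ for all $s\le m$. By Cauchy--Schwarz,
\[
w^TKw=q^2\|w\|^2+\Bigl\|\sum_sW_sx_s\Bigr\|^2\ge\Lambda\frac{W^2}{m},\qquad \Lambda=q^2+(1+q)^2(1-q^b)^2\frac{m}{m+b}.
\]
Hence $l(w)\le W-\Lambda W^2/(2m)\le m/(2\Lambda)\le\OPT/\Lambda$.

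Choose $q$ close to $1$ and then $m$ large, so that $1/\Lambda\le1/5+\epsilon/2$. The value $\OPT$ does not depend on the positions $o_t$, so averaging gives a fixed instance with the required bound. \qed

\end{document}
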